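# Branch-and-Bound Effort Analysis of the Divide-and-Conquer Method for the Random 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Divide-and-Conquer method of Morales and Martínez gives up some profit in order to make a knapsack instance easier. We ask how often the instance does become easier in their random model. The solver is best-first or depth-first branch and bound, in efficiency order and with the linear relaxation bound. Its effort is the number of feasible packings it opens. As the capacity $\delta$ grows, the effort is asymptotically log-normal, centered at $\delta^{1/4}$, with an explicit variance. For a Divide-and-Conquer tree of fixed shape with $n\ge2$ leaves, the probability that the leaves need less effort than the undivided problem converges to a limit of at most $1/(n+1)$. For one iteration the limit is approximately $0.176$. We also prove a central limit theorem for the profit that is lost.

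## 1. Introduction

The 0-1 knapsack problem (0-1KP) asks for a most profitable set of items whose total weight is at most a given capacity. The Divide-and-Conquer (D&C) method of Morales and Martínez [1, 2] sorts the items by efficiency and deals them alternately into two subproblems. It shares the capacity according to the greedy solution and then recurses. Some profit is lost, and in exchange the subproblems are meant to be easier.

The paper [1] analyzes the loss of profit. Here we study the other side of the exchange: *how often is the divided problem easier than the original?* For the classical dynamic programming table the answer is always, because the table shrinks. For branch and bound the answer is unclear. A subproblem has half of the items, but it also has a larger integrality gap, so it is pruned less. In the random model of [1] these two effects turn out to cancel to first order. The outcome is decided by the fluctuations, and we determine them.

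### 1.1. Literature Review

The computational benefit of the method has been assessed by simulation [2, 3]. The analysis in [1] treats greedy solutions and the linear relaxation, and regards the optimal value as intractable.

Branch and bound in efficiency order goes back to Kolesar [4] (best-first) and Horowitz and Sahni [5] (depth-first). Lueker [6] bounded the integrality gap of random knapsacks. Dey, Dubey and Molinaro [7] turned gap bounds into polynomial bounds for best-first trees by counting nearly optimal solutions. Their approach has been extended to other distributions [8, 9] and to dual decomposition [10]. These are upper bounds, for models different from that of [1], and they cannot decide which of two searches is shorter. We know of no earlier limit law for the size of a branch-and-bound tree on random knapsacks. Karp and Pearl [11] and Zhang and Korf [12] analyzed search in trees with independent edge costs. In a knapsack search the branches share their items, so that independence fails.

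Several ideas below are borrowed. Pemantle, Peres and Rivin [13] studied subset sums of a Poisson multiset of intensity $1/w$, and stressed that typical counts differ from expected ones. Enlarging a set by random subset sums goes back to Erdős and Rényi [14]. Mallein and Miłoś [15] showed that the extreme of a branching random walk in a random environment follows an additive functional of that environment, and our Theorem 5 has the same form. Following the leftmost branch of a depth-first search is in the spirit of [12].

### 1.2. Contributions

All results concern the model of [1] as $\delta\to\infty$, D&C trees of fixed shape, and the two searches of Definition 1.

First, the efforts of all the subproblems of a tree are jointly log-normal in the limit, each centered at $\delta^{1/4}$ (Theorem 10). The limit law is the same for both searches. Second, a tree with $n\ge 2$ leaves saves effort with limiting probability at most $1/(n+1)$, and for one iteration we compute this probability exactly (Theorem 11). Third, the lost profit and the integrality gap satisfy central limit theorems (Theorem 12).

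The main step is to approximate the scaled optimal value, and the logarithm of the effort, by sums of independent terms. The error is of order $(\log\delta)^{2/5}$, which is smaller than the fluctuations.

## 2. Preliminaries

This section fixes the notation, the searches and the method. We write $[\mu]=\{1,\dots,\mu\}$ and $\#E$ for the cardinality of a set $E$. The capacity $\delta$ is always assumed large, and
$$L=\log\delta,\qquad h=\lceil\log^2L\rceil,\qquad \ell=\lceil hL^{1/3}\rceil,\qquad R=L^{2/5}.$$
An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-C})$ for every fixed $C$. Both notions are uniform in the parameters, so polynomially many (in $L$) w.o.p. events may be intersected. The symbol $O_P$ denotes boundedness in probability. Finally,
$$f(x)=\log(1+e^{-x}),\qquad \theta=\frac{\pi^2}{12}=\int_0^\infty f(x)\,dx=\int_0^\infty\frac{x\,dx}{1+e^x},\qquad\beta=2\theta .$$

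### 2.1. The Problem and its Search Tree

Consider an instance with capacity $c$, positive profits and optimal value $z^*$. Its items are sorted by decreasing efficiency, that is, profit per unit weight. A set $S$ of items has weight $w(S)$, profit $p(S)$ and slack $k(S)=c-w(S)$. It is a *packing* if $k(S)\geq0$.

**Definition 1 (Searches and effort).** The *search tree* has the packings as vertices and $\emptyset$ as root. The children of $S$ are the packings $S\cup\{i\}$ with $i>\max S$. The *bound* $U(S)$ is $p(S)$ plus the value of the linear relaxation with capacity $k(S)$ on all items after $\max S$.

A search *opens* vertices, starting at the root, and opening a vertex makes its children available. The *incumbent* is the largest profit of a vertex opened so far.

(i) The *best-first search* opens an available vertex of largest bound, as long as this bound exceeds the incumbent.

(ii) The *depth-first search* inspects children in increasing order of $i$. It opens and recursively explores each child whose bound exceeds the incumbent.

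The *effort* $N$ is the number of opened vertices. Items that do not fit create no vertex and are not counted.

**Remark 1.** The bound does not increase from parent to child, so both searches open every $S$ with $U(S)>z^*$. The best-first search opens no $S$ with $U(S)<z^*$. Indeed, until an optimal packing is opened, some vertex on the path to it is available.

### 2.2. The Divide-and-Conquer Approach

**Definition 2 (D&C pairs and trees [1]).** The greedy solution packs items in order until the first one that does not fit, called the *split item*. Let $k$ be its slack.

The *left subproblem* has the items in odd positions. Its capacity is $\lceil k/2\rceil$ plus the weight of the greedy items in odd positions. The *right subproblem* is defined in the same way with even positions and $\lfloor k/2\rfloor$.

A *D&C tree* $\mathcal T$ applies this rule along a fixed finite binary tree whose internal vertices have two children. We identify vertices with subproblems and call the root $\Pi_0$. A vertex $\Pi$ has depth $d(\Pi)$, capacity $c_\Pi$, optimal value $Z^*_\Pi$ and effort $N_\Pi$. The method returns the sum $Z^*_{\mathcal T}$ of the optimal values of the leaves.

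### 2.3. Results from Probability

Besides the Lindeberg theorem and Chernoff bounds, we use the following classical facts [16, 17, 18].

**Theorem 1.**

(i) For a Poisson process and a function $F\ge0$, with integrals taken against the intensity,
$$\mathbb E\sum F=\int F,\qquad \operatorname{Var}\sum F=\int F^2,\qquad \mathbb E\prod(1+F)=\exp\int F .$$
If $F\le1$, then $\mathbb P(|\sum F-\int F|>t)\le2\exp\big(-t^2/(2\int F^2+t)\big)$.

(ii) (Berry–Esseen.) Let a sum of independent variables have variance $V$, and let their third absolute central moments sum to $V'$. Then its distribution function is uniformly within $O(V'/V^{3/2})$ of the normal one with the same mean and variance.

(iii) (Slepian.) For a centered Gaussian vector with unit variances, the probability that all coordinates are positive is nondecreasing in the correlations. For two coordinates with correlation $r$ it equals $\frac14+\frac1{2\pi}\arcsin r$.

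## 3. Probabilistic Analysis of the Search

In this section we analyze a single instance. We first locate its optimal value and then count the packings whose bound exceeds that value.

### 3.1. The Probabilistic Model

**Hypothesis 1 (The random model of [1]).** The capacity is $\delta$ and there are $\mu=\delta+1$ items. The weights $W_i$ are uniform on $[\delta]$, the increments $T_i$ are uniform on $(0,1)$, and all these variables are independent. Item $i$ has efficiency $G_i=T_i+\dots+T_\mu$ and profit $G_iW_i$.

**Remark 2.** The algorithm in [1] declines to divide when a single item is more profitable than the greedy solution. As in the probabilistic part of [1], we prescribe the shape of the tree and omit this test. With the test, the root would w.h.p. not be divided at all. Indeed, the greedy slack takes each value with probability at most $e/\delta$ [1], so w.h.p. it exceeds $\delta/L$. On the other hand, w.h.p. one of the first $\sqrt\delta$ items has profit at least $(1-\delta^{-1/4})\delta G_1$.

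The next family is general enough to describe the subproblems too.

**Definition 3 (Standard instance).** Let $W_1,W_2,\dots$ be independent and uniform on $[\delta]$. Independently, let $t_1<t_2<\cdots$ be the partial sums of i.i.d. variables in $(0,2)$ with mean one. Fix a capacity $c\in[\delta]$ and a *level* $a\in[1/h,3]$. Item $i$ has profit $W_i(a-t_i/\delta)$, and it is *present* in the instance if this profit is positive. Put
$$y(S)=\sum_{i\in S}\frac{W_it_i}{\delta},\qquad D=ac-z^*,\qquad b(S)=ac-U(S),\qquad Q(\lambda)=\#\{S:b(S)\le\lambda\}.$$

The good events constructed below do not involve $a$, so the level may depend on the instance. Absent items have nonpositive profit, so they may be used when bounding $z^*$ or a linear relaxation from below. For a nonempty packing $S$,
$$ac-p(S)=y(S)+a\,k(S),\qquad b(S)\ge y(S)+k(S)\,t_{\max S}/\delta. \tag{1}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be an independent Poisson process of rate one, which we call the *clock*. The *cost* of item $i$ is $x_i=W_i\Gamma_i/\delta$, and $x(S)=\sum_{i\in S}x_i$. The costs of the items of weight $w$ form a Poisson process of rate $1/w$ on $(0,\infty)$, independently for different $w$. By the same rule we add dummy items with weights in $(\delta,2\delta]$. They never fit.

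*Scale* $j\ge0$ consists of the items with weight in $(2^{j-1},2^j]$. Its costs have rate $\alpha_j=\sum_{2^{j-1}<w\le2^j}1/w\in[\frac12,1]$. Let $\mathcal G$ record the list of costs in each scale. Given $\mathcal G$, the weights attached to these costs are independent, and
$$\text{a weight in scale } j\text{ takes any given value with probability at most }2^{2-j}. \tag{2}$$
An item of scale $j$ is *heavy* if $2^j>\delta e^{-h}$, and *light* otherwise. We write $x_H(S)$ for the cost of the heavy items of $S$.

For $\frac12\le u\le v\le2\delta$ define
$$\Lambda_s(u,v)=\sum_{u<W_i\le v}f(sx_i),\qquad M_s(u,v)=\Lambda_s(u,v)-\frac\theta s\log\frac vu .$$
By Theorem 1(i), for $s\in[\frac14,2]$ the variable $M_s(u,v)$ has mean $O(1)$ and variance $O(1+\log(v/u))$. The *Gibbs law with parameter $s$* on these items selects each one independently with probability $1/(1+e^{sx_i})$. It gives a finite set $S$ the mass $\exp(-sx(S)-\Lambda_s(u,v))$.

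Our approximations to $D$ and $\log N$ will be
$$\Delta(c)=\frac{\log c-\Lambda_\beta(\frac12,c)}\beta,\qquad \Psi(c)=\theta\Delta(c)+M_\theta(c^{3/4},c).$$
They satisfy
$$\Delta(c)=\frac{\log c}{4\theta}-\frac{M_\beta(\frac12,c)}\beta+O(1),\qquad \Psi(c)=\frac{\log c}4+M_\theta(c^{3/4},c)-\frac{M_\beta(\frac12,c)}2+O(1). \tag{3}$$

**Lemma 2.** The following hold w.o.p.

(i) For a given $s\in[\frac14,2]$ and all $u\le v$, we have $|M_s(u,v)|=O\big(h(1+\sqrt{\log(v/u)})\big)$.

(ii) No cost is below $e^{-h}$, and fewer than $L^3$ items have cost at most $3L$.

(iii) For all $i$, both $|t_i-i|$ and $|\Gamma_i-i|$ are at most $hi^{2/3}$. Light items satisfy $|t_i-\Gamma_i|\le L^{-2}\Gamma_i$. Every set with $w(S)\le\delta$ satisfies
$$|y(S)-x(S)|\le\tfrac12x_H(S)+L^{-2}x(S)+O(h^3). \tag{4}$$

*Proof.* For (i), apply the tail bound of Theorem 1(i) to the $O(L^2)$ pairs whose endpoints are powers of two or $2\delta$. Then use the monotonicity of $\Lambda_s$ in the interval. Part (ii) holds because the number of costs below $\lambda$ is Poisson with mean $O(\lambda L)$.

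The first claim of (iii) follows from Chernoff bounds, summed over $i$. It gives $|t_i-\Gamma_i|\le\Gamma_i/2+O(h^3)$ for all $i$, and $|t_i-\Gamma_i|\le L^{-2}\Gamma_i$ for $i>L^7$. The first $L^7$ items are all heavy, except with probability at most $L^7e^{-h}$. Multiplying by $W_i/\delta$ and summing over $S$ gives (4). ∎

### 3.2. The Optimal Value

We begin with an upper bound for the number of cheap, nearly full packings. For $0\le j\le\lceil\log_2c\rceil$, let $Q_j(\lambda)$ count the packings that have all their items in scales $\ge j$ and satisfy $y(S)\le\lambda$ and $k(S)\le2^je^{2h}$.

**Lemma 3.** Fix $c\in[\delta]$ and $s\in[\frac12,2]$. W.o.p., for all $j$ and all $\lambda\le L$,
$$\log Q_j(\lambda)\le s\lambda+\Lambda_s(2^{j-1},c)-\log(c/2^{j-1})+O(h^3). \tag{5}$$

*Proof.* Let $x^-_i$ equal $x_i/2$ for heavy items and $x_i$ for light ones. By (4), a counted packing has $x(S)\le3L$ and $x^-(S)\le\lambda+O(h^3)$. By Lemma 2(ii) it has fewer than $L^3$ items. Hence
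$$Q_j(\lambda)\le e^{s\lambda+O(h^3)}\,\Sigma,\qquad \Sigma=\sum_S e^{-sx^-(S)}.$$
Here $S$ runs over the sets of fewer than $L^3$ items from scales $j,\dots,\lceil\log_2c\rceil$ with $0\le k(S)\le2^je^{2h}$.

Let $\Xi=\prod(1+e^{-sx_i^-})$, the product being over those scales. It is $\mathcal G$-measurable. Lemma 2(i), used with $s$ and $s/2$, gives $\log\Xi\le\Lambda_s(2^{j-1},c)+O(h^2)$.

If $2^je^{2h}\ge c/2$, the bound $\Sigma\le\Xi$ proves (5). Otherwise every set in $\Sigma$ has weight at least $c/2$, so it meets a scale $j'$ with $2^{j'}\ge c/(2L^3)$. By (2),
$$\mathbb E(\Sigma\mid\mathcal G)\le(2^je^{2h}+1)\frac{8L^3}c\,\Xi .$$
Markov's inequality gives $\Sigma\le e^{4h}2^j\Xi/c$ w.o.p., which proves (5). ∎

The next lemma is the matching construction. It uses only the Poisson description of the items of weight at most $c$.

**Lemma 4.** Let $10\le c\le\delta$. W.o.p. there is a set $S$ with $w(S)=c$ and $x(S)\le\Delta(c)+O(\ell h)$, whose items of weight above $ce^{-\ell}$ have total cost $O(\ell h)$.

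*Proof.* Put $J=\lfloor\log_2(c/10)\rfloor$ and $K=\max(J-3\ell,0)$.

*Step 1: many cheap sums.* We construct w.o.p. a set $A\subseteq[0,2^J]$, determined by scales $1,\dots,K$, with $\#A\ge2^{2K-J}$. Each element of $A$ will be the weight of a set of items from those scales with cost at most $\Delta(c)+O(\ell)$. If $K=0$, then $\Delta(c)=O(\ell)$ and $A=\{0\}$ works. So assume $K>0$ and put $\eta=L^{-1/3}$.

Choose a random set $S$ scale by scale, from $K$ down to $1$. In scale $j$ use the Gibbs law with parameter $s_j$, and let $e^{-H_j}$ be the mass of the subset selected there. The parameter is steered by the previous choices:
$$V_j=\sum_{j<j'\le K}(H_{j'}-\alpha_{j'}),\qquad s_j=\begin{cases}\beta+\eta,&V_j>0,\\ \beta-\eta,&V_j\le0.\end{cases}$$

Condition on the higher scales, and average over both the costs and the selection in scale $j$. Theorem 1(i) gives
$$\mathbb EH_j=\alpha_j\beta/s_j,\qquad \mathbb Ee^{H_j/2}\le\mathbb E\prod(1+e^{-s_jx_i/2})=O(1).$$
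So the increment $H_j-\alpha_j$ has mean at most $-\eta/4$ when $V_j>0$, and at least $\eta/4$ otherwise. It is also bounded below and has a bounded exponential moment. Let $\varepsilon$ be a small constant multiple of $\eta$. A second-order expansion shows that the conditional mean of $e^{\varepsilon V_{j-1}}$ is at most $e^{\varepsilon V_j}$ when $V_j>0$, and is $O(1)$ otherwise. The symmetric statement holds for $e^{-\varepsilon V_{j-1}}$. Therefore $\mathbb Ee^{\pm\varepsilon V_j}=O(L)$, and $\max_j|V_j|\le\ell$ w.o.p.

Let $\nu$ be the law of $S$ given $\mathcal G$, and let $\gamma$ be the Gibbs law with parameter $\beta$ on the same scales. Write $g_s(x)=1/(1+e^{sx})$. Given the higher scales, the factor of $\nu(S)/\gamma(S)$ belonging to scale $j$ has mean
$$\exp\Big(\alpha_j\int_0^\infty\frac{(g_{s_j}-g_\beta)^2}{g_\beta(1-g_\beta)}\,dx\Big)=e^{O(\eta^2)},$$
because the integrand is at most $4\eta^2x^2e^{-(\beta-2\eta)x}$. Thus $\mathbb E[\nu(S)/\gamma(S)]\le e^{O(L^{1/3})}$, and $\nu(S)\le e^\ell\gamma(S)$ w.o.p.

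Call $S$ *good* if $\max_j|V_j|\le\ell$ and $\nu(S)\le e^\ell\gamma(S)$. The family of good sets is determined by $\mathcal G$, and w.o.p. it has $\nu$-mass at least $\frac12$. A good set satisfies
$$\beta x(S)+\Lambda_\beta(1,2^K)=-\log\gamma(S)\le\sum_jH_j+\ell\le K\log2+2\ell .$$
By Lemma 2(i), $x(S)\le\Delta(c)+O(\ell)\le L$. By Lemma 2(ii), $w(S)\le L^32^K\le2^J$. Let $A$ be the set of weights of the good sets.

It remains to bound $\#A$. Draw $S,S'$ independently from $\nu$. If $S$ is good, then $S'$ agrees with it above scale $j$ with probability
$$\exp\Big(-\sum_{j'>j}H_{j'}\Big)\le2e^\ell\,2^{j-K}.$$
If $j$ is the highest scale where they differ, then by (2) their weights coincide with probability at most $2^{2-j}$. The case $S=S'$ is covered by $j=0$. Summing over $j$,
$$\mathbb E\Big[\sum_{w\in A}\nu\big(S\text{ is good},\,w(S)=w\big)^2\ \Big|\ \mathcal G\Big]=O(Le^\ell2^{-K}).$$
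W.o.p. the sum is therefore at most $\frac14e^{2\ell}2^{-K}$. The Cauchy–Schwarz inequality gives $\#A\ge2^Ke^{-2\ell}\ge2^{2K-J}$.

*Step 2: a positive density of sums.* Take the $2h$ cheapest items of each scale $K+1,\dots,J$. W.o.p. they all have cost $O(h)$. Split them, by rank of cost, into $h$ groups with two items of each scale. Each group has total cost $O(\ell h)$.

For one group, let $A^+$ consist of all sums of an element of $A$ and a subset weight of the group. Form two such sums independently, choosing the element and the subset uniformly. Given the weights, they coincide with probability at least $1/\#A^+$. Averaging over the weights of the group as in Step 1,
$$\mathbb E\frac1{\#A^+}\le\frac{4^{K-J}}{\#A}+\sum_{j=K+1}^J4^{j-J}\,2^{2-j}\le9\cdot2^{-J}.$$
So each group has $\#A^+\ge2^J/18$ with probability at least $\frac12$. The groups are independent given $A$, so w.o.p. one of them succeeds. For that group, $\#A^+\ge c/360$ and $A^+\subseteq[0,5\cdot2^J]\subseteq[0,c/2]$.

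*Step 3: the last item.* Items with weight in $c-A^+$ lie above scale $J$, and those scales are independent of the preceding choices. The costs of these items have rate at least $\#A^+/c\ge1/360$. W.o.p. one of them costs at most $h$, and it completes a set of weight exactly $c$. ∎

**Theorem 5.** In a standard instance with $c\geq10$, w.o.p. $|D-\Delta(c)|\le R$.

*Proof.* Lemma 4 and (4) give $D\le\Delta(c)+O(\ell h)$, and in particular $D\le L$. By (1), an optimal packing has $y(S)\le D$ and $k(S)\le hL$. Hence $Q_0(D)\ge1$. Now (5) with $s=\beta$ gives $D\ge\Delta(c)-O(h^3)$. Both errors are $o(R)$. ∎

### 3.3. The Number of Opened Vertices

By Remark 1 and Theorem 5, we need $Q(\lambda)$ for $\lambda$ close to $\Delta(c)$. In this subsection $z_0=\frac14\log c$.

**Lemma 6.** If $c\ge10$, then w.o.p. $\log Q(\Delta(c)+2R)\le\Psi(c)+O(R)$.

*Proof.* Let $\lambda=\Delta(c)+2R$. By (3) and Lemma 2(i), $\theta\lambda=z_0+O(h\sqrt L)$ and $\lambda\le L$.

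Let $S\neq\emptyset$ satisfy $b(S)\le\lambda$, and let $i\in S$ belong to the lowest scale $j$ that $S$ meets. If $i$ is heavy, then $k(S)\le\delta\le2^je^h$. If $i$ is light, Lemma 2 gives $t_i\ge\Gamma_i/2\ge\delta e^{-h}2^{-j-1}$, and then (1) gives $k(S)\le2^je^{2h}$. Hence $Q(\lambda)\le1+\sum_jQ_j(\lambda)$.

Put $z=\log(c/2^{j-1})$ and apply (5) with $s=\theta(1+\varepsilon)$, where $\varepsilon\in\{0,\pm L^{-1/4}\}$. This gives
$$\log Q_j(\lambda)\le\theta\lambda+\varepsilon(z_0-z)+M_s(2^{j-1},c)+O\big(\varepsilon^2L+|\varepsilon|h\sqrt L+h^3\big).$$

If $|z-z_0|\le h^2L^{3/4}$, take $\varepsilon=0$. Lemma 2(i) gives $M_\theta(2^{j-1},c)=M_\theta(c^{3/4},c)+O(h^2L^{3/8})$.

Otherwise give $\varepsilon$ the sign of $z-z_0$. Then $\varepsilon(z_0-z)\le-h^2\sqrt L$, whereas $M_s$, $M_\theta(c^{3/4},c)$ and the error term are $O(h\sqrt L)$.

In both cases $\log Q_j(\lambda)\le\Psi(c)+O(R)$. There are $O(L)$ scales. The empty packing is harmless, since (3) and Lemma 2(i) give $\Psi(c)\ge-O(h^2)$. ∎

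For the lower bound, half of the items supply many different choices and the other half complete each choice.

**Lemma 7.** If $\delta/L\le c\le\delta$, then w.h.p. $\log Q(\Delta(c)-2R)\ge\Psi(c)-O(R)$.

*Proof.* Color each item red or blue by a fair coin. The two colors form independent Poisson processes. Put $q=\lceil c^{3/4}\rceil$, $u=qe^h$ and $v=ce^{-2h}$. Let $\Lambda^{\rm r}$ and $\Lambda^{\rm b}$ be the red and blue parts of $\Lambda_\theta(u,v)$. By Lemma 2(i),
$$\Lambda^{\rm r}+\Lambda^{\rm b}=z_0+M_\theta(c^{3/4},c)+O(h^2). \tag{6}$$
Let $\gamma$ be the Gibbs law with parameter $\theta$ on the red items with weights in $(u,v]$. These items are light.

*Step 1: blue completions.* Give each blue item the rounded weight $W'_i=\lceil W_i/q\rceil$ and the rounded cost $x'_i=qW'_i\Gamma_i/(2\delta)$. For each $w'\le\delta/q$, the rounded costs at rounded weight $w'$ form a Poisson process of rate $1/w'$. Given a red set $S$ with $w(S)\le c/2$, we may therefore apply Lemma 4 to the rounded items, with target $c'=\lfloor(c-w(S))/q\rfloor$. By Markov's inequality, w.h.p. the sets $S$ for which that lemma fails have $\gamma$-mass at most $1/L$.

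We translate its conclusion. We always have $x_i\le2x_i'$. If $u<W_i\le v$, then $W_i'\le c'$ and $\beta x'_i\le\theta(1+e^{-h})x_i$. Changing the parameter of $\Lambda^{\rm b}$ from $\theta$ to $\theta(1+e^{-h})$ decreases it by $O(Le^{-h})$ in expectation. So w.h.p. the rounded version of $\Lambda_\beta(\frac12,c')$ is at least $\Lambda^{\rm b}-1$ for all these targets. Also $\log c'\le z_0$, and heavy items have $W_i'>c'e^{-\ell}$. Hence, when Lemma 4 succeeds, it gives a blue set $B$ with
$$0\le k(S\cup B)\le q(\#B+1),\qquad x(B)\le\frac{z_0-\Lambda^{\rm b}}\theta+R,\qquad x_H(B)\le R. \tag{7}$$

*Step 2: red choices.* Put $\lambda=\Delta(c)-(z_0-\Lambda^{\rm b})/\theta-5R$. By Theorem 1(i), both $\lambda$ and the $\gamma$-mean of $x(S)$ equal $z_0/(2\theta)+O_P(\sqrt L)$. Under $\gamma$, the cost $x(S)$ is a sum of independent terms. Its variance divided by $L$ converges in probability to a positive constant, and its third absolute central moments sum to $O_P(L)$. By Theorem 1(ii), w.h.p.
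$$\gamma\big(\lambda-R\le x(S)\le\lambda\big)\ge2/L .$$
Each set in this window has fewer than $L^3$ items, so its weight is at most $c/2$. Each has mass at most $\exp(-\theta(\lambda-R)-\Lambda^{\rm r})$. By (6), the number of these sets that have a completion (7) is at least
$$L^{-1}\exp\big(\theta(\lambda-R)+\Lambda^{\rm r}\big)=\exp(\Psi(c)-O(R)).$$

*Step 3: vertices with a large bound.* For such a pair, (4), (7) and Lemma 2(ii) give $y(S\cup B)\le\Delta(c)-3R$ and $k(S\cup B)\le2qL^3$.

Let $m=\lfloor\delta/(qL^3)\rfloor$ and $S'=(S\cup B)\cap[m]$. All items up to $2m$ are present, because $t_{2m}\le4m<a\delta$. W.h.p. the items of $(m,2m]$ have total weight at least $2\delta$. Those outside $B$ can then fill the slack of $S\cup B$ fractionally. The result is a fractional completion of $S'$, so
$$b(S')\le y(S\cup B)+2qL^3\cdot4m/\delta\le\Delta(c)-2R.$$
Finally, every $i\in S$ has $\Gamma_i\le L\delta/u<\Gamma_m$. Thus $S$ is the red part of $S'$, and different sets $S$ give different vertices. ∎

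The depth-first search may open further vertices before it finds a good incumbent. The next lemma shows that they do not change the estimate.

**Lemma 8.** If $\delta/L\le c\le\delta$ and $a\ge2/h$, then w.h.p. the depth-first effort is at most $\exp(\Psi(c)+O(R))$.

*Proof.* The search first follows the branch $S_j=\{i_1,\dots,i_j\}$, where $i_0=0$ and $i_{j+1}$ is the first index after $i_j$ that fits into $c_j=k(S_j)$. We define this branch using the infinite item sequence. Given the past, $i_{j+1}-i_j$ is geometric with mean $\delta/c_j$, and $c_{j+1}$ is uniform on $\{0,\dots,c_j-1\}$.

Let $m$ be the first $j$ with $c_j\le R$. Until then, each item brings the slack down to at most $R$ with probability $(\lfloor R\rfloor+1)/\delta$, and $c_m$ is uniform on $\{0,\dots,\lfloor R\rfloor\}$. Hence w.h.p. $m\le2L$, $c_m\ge10$, $i_m\le h\delta/R$, and for all $j<m$,
$$i_{j+1}-i_j\le h\delta/c_j,\qquad c_{j+1}\ge e^{-h}c_j,\qquad W_{i_{j+1}}>e^{-h}c_j. \tag{8}$$

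For $j\le m$ put $a_j=a-t_{i_j}/\delta$, with $t_0=\Gamma_0=0$. Then $a_j\ge1/h$, so the items of $S_m$ are present. The subtree of $S_j$ is the search tree of the instance $\Pi^j$ formed by the items after $i_j$, with capacity $c_j$ and level $a_j$. Given the first $i_j$ weights, $\Pi^j$ is a standard instance with clock $\Gamma_i-\Gamma_{i_j}$. So Lemma 2, Theorem 5 and Lemma 6 hold w.h.p. for all the $\Pi^j$ at once. We mark their quantities with a superscript $j$.

We claim that $\Delta^j(c_j)=\Delta(c_j)+O(h^2)$ and $\Psi^j(c_j)=\Psi(c_j)+O(h^2)$. Weights in $(c_je^{-h},c_j]$ contribute $O(h^2)$ to the sums $\Lambda$ of either instance. No item of smaller weight has index at most $i_j$, since it would have been packed, contrary to (8). Moreover $i_j\le2Lh\delta/c_j$, so shifting the clock changes the costs of those smaller items by $O(hLe^{-h})$. This changes each term $f(sx_i)$ by a factor $1+O(1/L)$, and the sums by $O(1)$. The claim follows.

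Fix $j<m$. The best profit in $\Pi^j$ among packings that start with $i_{j+1}$ is $a_{j+1}c_j-D^{j+1}$. So once the search has left the subtree of $S_{j+1}$, every vertex that it opens in $\Pi^j$ satisfies
$$b^j<(a_j-a_{j+1})c_j+D^{j+1}\le2h+D^{j+1}\le\Delta^j(c_j)+2R.$$
The last step uses Theorem 5, the claim, and $\Delta(c_{j+1})=\Delta(c_j)+O(h^2)$. By Lemma 6 there are at most $\exp(\Psi(c_j)+O(R))$ such vertices. With $z=\log(c/c_j)$, formula (3) and Lemma 2(i) give
$$\Psi(c_j)-\Psi(c)\le-z/4+O\big(h(1+\sqrt z)\big)\le O(h^2).$$

It remains to count the $m$ vertices $S_0,\dots,S_{m-1}$ and the subtree of $S_m$. W.h.p. all present items have index at most $4\delta$, and only $O(R)$ of them have weight at most $R$. So that subtree has $2^{O(R)}$ vertices. Summing over $j$ completes the proof. ∎

## 4. Probabilistic Analysis of a D&C Tree

We return to Hypothesis 1, and fix a tree $\mathcal T$ and one of the two searches. Extend the sequences $W_i$ and $T_i$ independently beyond $\mu$, and put $G_i=G_1-\sum_{i'<i}T_{i'}$. Then $G_i>0$ exactly when $i\le\mu$. The items of a vertex $\Pi$ at depth $d$ are the members of $[\mu]$ in one residue class $E_\Pi\subseteq\mathbb N$ modulo $2^d$.

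For $x>0$ and $\tau\in[0,1]$ define
$$\varphi(x,\tau)=\mathbf 1_{\{\tau>3/4\}}f(\theta x)-\tfrac12f(\beta x),\qquad \psi(x,\tau)=-f(\beta x)/\beta .$$
For $F\in\{\varphi,\psi\}$, let $\Sigma_\Pi(F)$ be the following sum of independent terms, minus its expectation:
$$\sum_{i\in E_\Pi}F\Big(\frac{iW_i}{2^{d}\delta},\frac{\log W_i}L\Big).$$

**Lemma 9.** For every vertex $\Pi$, with $d=d(\Pi)$,
$$\log N_\Pi=\frac L4+\Sigma_\Pi(\varphi)+O_P(R),\qquad \frac{G_1c_\Pi-Z^*_\Pi}{2^{d-1}\delta}=\frac{3L}{\pi^2}+\Sigma_\Pi(\psi)+O_P(R).$$

*Proof.* *Step 1: the capacities.* Fix $\varepsilon>0$. Choose a constant $m$ such that, with probability at least $1-\varepsilon$, every set $E_\Pi\cap[m]$ has weight above $\delta$. It suffices to work on this event, with constants depending on $m$. All split items then lie in $[m]$, so the capacities depend only on $W_1,\dots,W_m$.

By induction on the depth, for every $P\subseteq E_\Pi\cap[m]$,
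$$c_\Pi-w(P)=2^{-d}\delta+(\text{a linear form in }W_1,\dots,W_m)+O(1),$$
where the form belongs to a finite list independent of $\delta$. If the form is zero, the right side is of order $\delta$. A nonzero form falls in a given interval of length $O(\delta/L)$ with probability $O(1/L)$. So w.h.p. $|c_\Pi-w(P)|\ge\delta/L$ for all $\Pi$ and $P$. We condition on $W_1,\dots,W_m$ with these properties.

*Step 2: reduction to standard instances.* Multiply the profits of $\Pi$ by $2^{1-d}/\delta$, and let $i_*=\max(E_\Pi\cap[m])$. The later items of $\Pi$ are those of a standard instance, with
$$t_j=2^{1-d}(G_{i_*}-G_{i_*+j2^d}),\qquad a=2^{1-d}G_{i_*}/\delta .$$
The level $a$ tends to $2^{-d}$ in probability. Give this sequence its own clock, and write $\Delta=\Delta(\delta)$ and $\Psi=\Psi(\delta)$. By Lemma 2(i), $\Delta(c)=\Delta+O(h^2)$ and $\Psi(c)=\Psi+O(h^2)$ for all $c\in[\delta/L,\delta]$.

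Classify the packings $S$ of $\Pi$ by $P=S\cap[m]$. There are at most $2^m$ classes. Each is the search tree of the standard instance with capacity $c_\Pi-w(P)\in[\delta/L,\delta]$. The scaled profit of $P$ is $a\,w(P)+O(1)$. So, except for the vertex $P$ itself, $ac_\Pi-U(S)$ differs by $O(1)$ from the value $b(S\setminus P)$ in that instance. The analogous statement holds for profits. By Theorem 5, the scaled optimum $z^*$ of $\Pi$ satisfies
$$|ac_\Pi-z^*-\Delta|\le R+O(h^2). \tag{9}$$

Remark 1, (9) and Lemma 7 give $\log N_\Pi\ge\Psi-O(R)$ for both searches. Remark 1 and Lemma 6 give $\log N_\Pi\le\Psi+O(R)$ for the best-first search.

The depth-first search begins by packing, in order, every item of $E_\Pi\cap[m]$ that fits. It then explores the class of the resulting packing, and Lemma 8 bounds this part of its effort. After that, by Theorem 5, its incumbent is at least $ac_\Pi-\Delta-R-O(h^2)$. Lemma 6 bounds the rest of its effort. Hence w.h.p. $\log N_\Pi=\Psi+O(R)$ for both searches.

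*Step 3: removing the clock.* For $W$ uniform on $[\delta]$ and fixed $s>0$, we have $\mathbb E[(W/\delta)e^{-sWt/\delta}]=O((1+t)^{-2})$. Since $|f'(x)|\le e^{-x}$, integration in $t$ gives
$$\mathbb E\big|f(sWt/\delta)-f(sWt'/\delta)\big|=O\Big(\frac{|t-t'|}{(1+t)(1+t')}\Big).$$
For the item $i=i_*+j2^d$, take $t=\Gamma_j$ and $t'=i/2^d=j+O(1)$. By the Cauchy–Schwarz inequality, the right side has mean $O(j^{-3/2})$, which is summable. So replacing $\Gamma_j$ by $i/2^d$ changes each sum $\Lambda$ by $O(1)$ in mean absolute value. Now (3) gives
$$\Psi=L/4+\Sigma_\Pi(\varphi)+O_P(1),\qquad \Delta=3L/\pi^2+\Sigma_\Pi(\psi)+O_P(1).$$
Together with (9) and $0\le G_1-G_{i_*}\le m$, this proves both statements. ∎

The limiting covariances involve the integrals
$$I_m=\int_0^1\log(1+u)\log(1+u^m)\,\frac{du}u,\qquad \kappa_d=\int_0^1\!\!\int_0^\infty\varphi(x,\tau)\,\varphi(2^dx,\tau)\,dx\,d\tau .$$
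Here $I_1=\zeta(3)/4\approx0.30051$, and numerical evaluation gives $I_2\approx0.19917$ and $I_4\approx0.11794$. Since $\int_0^\infty f(sx)f(msx)\,dx=I_m/s$,
$$\kappa_0=\frac3{\pi^2}\Big(\frac32I_1-I_2\Big)\approx0.0765,\qquad \kappa_1=\frac3{\pi^2}\Big(\frac32I_2-\frac14I_1-\frac12I_4\Big)\approx0.0501 .$$

**Theorem 10 (Log-normal effort).** Assume Hypothesis 1, and fix a D&C tree and either search. As $\delta\to\infty$, the variables
$$\frac{\log N_\Pi-\frac14\log\delta}{\sqrt{\kappa_0\log\delta}},\qquad \Pi\text{ a vertex of }\mathcal T,$$
converge jointly in law to a centered Gaussian vector $(Y_\Pi)$ with unit variances. If $\Pi'$ is a descendant of $\Pi$ lying $d$ levels below it, their correlation is $r_d=\kappa_d/\kappa_0$. If neither vertex descends from the other, their correlation is zero.

*Proof.* Since $R=o(\sqrt L)$, by Lemma 9 it suffices to treat the sums $\Sigma_\Pi(\varphi)$. We treat the sums $\Sigma_\Pi(\psi)$ at the same time. Their terms are bounded, and terms with different indices are independent. The term of index $i$ has mean $O(1/i)$, so products of means contribute $O(1)$ to any covariance.

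Let $F$ be a product of two functions of the form $f(s\,\cdot)$. It is bounded, decreasing and integrable, so a Riemann sum comparison gives
$$\frac1\delta\sum_{i\in E_{\Pi'}}F(iw/\delta)=\frac{2^{-d(\Pi')}}w\int_0^\infty F(x)\,dx+O(1/\delta).$$
Sum this over $w\le\delta^{3/4}$ and over $\delta^{3/4}<w\le\delta$. For $\Pi'$ lying $d\ge0$ levels below $\Pi$, we obtain
$$\operatorname{Cov}\big(\Sigma_\Pi(\varphi),\Sigma_{\Pi'}(\varphi)\big)=\kappa_dL+O(1),\qquad \operatorname{Cov}\big(\Sigma_\Pi(\psi),\Sigma_{\Pi'}(\psi)\big)=\frac{I_{2^d}}{\beta^3}L+O(1). \tag{10}$$
If neither vertex descends from the other, their residue classes are disjoint and their sums are independent. The Lindeberg theorem, applied to linear combinations, gives the joint convergence. ∎

## 5. Performance of the Divide-and-Conquer Method

We can now answer the question of the introduction, and then quantify the profit that the method gives up.

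### 5.1. The Probability of Saving Effort

**Theorem 11.** Assume Hypothesis 1, and fix a D&C tree $\mathcal T$ with $n\ge2$ leaves. There is a number $P_{\mathcal T}$ such that, for either search and every constant $C>0$,
$$\lim_{\delta\to\infty}\mathbb P\Big(\sum_{\Pi\text{ leaf}}N_\Pi<C\,N_{\Pi_0}\Big)=\lim_{\delta\to\infty}\mathbb P\Big(\max_{\Pi\text{ leaf}}N_\Pi<C\,N_{\Pi_0}\Big)=P_{\mathcal T}\le\frac1{n+1}.$$
For one iteration of the method,
$$P_{\mathcal T}=\frac14+\frac1{2\pi}\arcsin\frac{1-2r_1}{2-2r_1}\approx0.176,\qquad\text{where } r_1=\frac{6I_2-I_1-2I_4}{6I_1-4I_2}\approx0.654 .$$

*Proof.* The sign of $\varphi(x,\tau)$ depends only on $\tau$, so $r_d>0$. The Cauchy–Schwarz inequality gives $r_d\le2^{-d/2}$. Hence $Y_{\Pi_0}-Y_\Pi$ is nondegenerate for each leaf $\Pi$.

The logarithms of the sum and of the maximum differ by at most $\log n$. Both $\log n$ and $\log C$ are negligible compared with $\sqrt L$. By Theorem 10, both limits equal
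$$P_{\mathcal T}=\mathbb P\big(Y_{\Pi_0}-Y_\Pi>0\text{ for every leaf }\Pi\big).$$

Take two leaves whose correlations with the root are $r$ and $r'$. The corresponding differences have correlation
$$\frac{1-r-r'}{2\sqrt{(1-r)(1-r')}}\le\frac12,$$
because $1-r-r'\le(1-r)(1-r')\le1$. If all these correlations were $\frac12$, the probability would be that of a given one among $n+1$ independent standard normals being the largest, namely $1/(n+1)$. Theorem 1(iii) now gives the inequality. With $r=r'=r_1$ it also gives the formula for one iteration. ∎

### 5.2. The Profit Lost

**Theorem 12.** Assume Hypothesis 1 and fix a D&C tree $\mathcal T$. Then
$$\frac1{\sqrt L}\bigg(\frac{Z^*_{\Pi_0}-Z^*_{\mathcal T}}\delta-\frac{3L}{2\pi^2}\Big(\sum_{\Pi\text{ leaf}}2^{d(\Pi)}-1\Big)\bigg)$$
converges in law to a centered normal variable. For one iteration its variance is $(9I_1-8I_2)/(4\zeta(2)^3)$. Moreover, the value $Z^{\rm LP}$ of the linear relaxation of $\Pi_0$ satisfies
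$$\frac1{\sqrt L}\Big(\frac{Z^{\rm LP}-Z^*_{\Pi_0}}\delta-\frac{3L}{2\pi^2}\Big)\ \longrightarrow\ \mathcal N\Big(0,\frac{\zeta(3)}{16\,\zeta(2)^3}\Big)\quad\text{in law.}$$

*Proof.* The capacities of the leaves sum to $\delta$, so the terms $G_1c_\Pi$ in Lemma 9 cancel. The centered loss is therefore
$$\sum_{\Pi\text{ leaf}}2^{d(\Pi)-1}\Sigma_\Pi(\psi)-\tfrac12\Sigma_{\Pi_0}(\psi)+O_P(R).$$
The index of the split item of $\Pi_0$ is $O_P(1)$, so $Z^{\rm LP}=G_1\delta+O_P(\delta)$. The centered gap is therefore $\frac12\Sigma_{\Pi_0}(\psi)+O_P(R)$. Both conclusions follow from the proof of Theorem 10, using (10) and $\beta=\zeta(2)$. ∎

## 6. Conclusions and Final Discussion

For the model of [1] and the searches of Definition 1, we draw the following conclusions.

(i) A subproblem at any fixed depth has the same limiting effort law as the original problem. Its smaller number of items is offset by its weaker bound.

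(ii) One iteration shortens the search with limiting probability about $0.176$. With the remaining probability, about $0.824$, it lengthens the search by more than any fixed factor. Giving each leaf its own processor does not change these limits.

(iii) For a complete tree of fixed height $d\ge1$, the limiting probability of a saving is at most $1/(2^d+1)$. The profit lost is asymptotic in probability to $\frac{3}{2\pi^2}(4^d-1)\,\delta\log\delta$.

(iv) These are limit theorems on the scale $\sqrt{\log\delta}$, and we make no claim about their accuracy at practical sizes. Effort counts opened vertices, and so excludes the time spent reading the input and skipping items that do not fit. Trees whose height grows with $\delta$, and solvers with dominance rules or stronger bounds, are not covered.
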